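# Conditional optimality of quadratic time in weighted Wavelet synopsis construction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guha (VLDB 2005) showed how to choose the best $B$ of the $n$ Haar coefficients of a data set, under any workload-weighted $\ell_p$ error, in $O(n^2\log B)$ time and $O(n)$ space. We show that the exponent 2 is optimal, unless satisfiability of circuits of small linear depth, and hence of CNF formulas of unbounded width, can be decided exponentially faster than by exhaustive search. The bound concerns the exact optimum on signed, polynomially bounded integer data. It holds for every fixed integer $p\ge1$, with unlimited space, and for $B\le n^\gamma$ with any fixed $\gamma>0$. For $p\ge2$ it also holds for relative $\ell_p$ error, where the input is the data alone. The central idea is that a small subtree can use the division of its budget to read many digits of the value passed down by its ancestors. In contrast, we show that unweighted $\ell_1$ error can be minimized on such data in truly subquadratic time.

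## 1 Introduction

A wavelet synopsis keeps a few Haar coefficients of the data and discards the rest. For the plain sum of squared errors, Parseval's identity tells us which ones to keep. This rule fails if some positions are queried more often than others, or if errors are measured relative to the data. The benefit of a coefficient then depends on which of its ancestors were kept.

Garofalakis and Kumar [8] handled this dependence by dynamic programming (DP) over subsets of ancestors. Guha [9] observed that a subtree meets the rest of the problem through a small *interface*: one incoming value $v$ and a share $b$ of the budget. By generating the incoming values on the fly, he obtained $O(n)$ space and $O(n^2\log B)$ time. The algorithm still visits all $\Theta(n^2)$ pairs consisting of a node and an incoming value.

**Question** *We ask the following:*

1. *Can a different algorithm, perhaps using more space, run in time $O(n^{2-\epsilon})$?*
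2. *Does it help if the synopsis is small, say $B=n^{0.01}$?*
3. *Does it help if there is no workload?*

Under a satisfiability hypothesis, the first two answers are "no". The third depends on the error measure.

**Faster algorithms.** The known speedups that we are aware of change the problem. Muthukrishnan [17] gave a near-linear algorithm for compressible workloads. Matias and Urieli [14] obtained linear time by adapting the basis to the workload. Guha and Harb [10] gave approximation algorithms, including for synopses that may store arbitrary values. For maximum error, see [17, 12]. We know of no published superlinear lower bound for the exact problem of [9].

**Lower bounds.** The DP combines siblings by a $(\min,+)$-convolution, and a related budgeted problem on trees is equivalent to that operation [3, 6]. This no longer suggests quadratic hardness, because Alman and Vassilevska Williams [2] have given a truly subquadratic convolution algorithm. The exponential time hypotheses for CNF formulas of *bounded* width have also been refuted; see [15]. We use none of these assumptions. Following Abboud *et al.* [1], we reduce from satisfiability of shallow circuits.

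### 1.1 Our contributions and overview

- We prove that an $O(n^{2-\epsilon})$ algorithm for weighted $\ell_p$ synopses, for any fixed integer $p\ge1$, gives an $O(2^{(1-\epsilon/4)N})$ satisfiability algorithm for circuits with $N$ inputs and depth $\delta N$, for some $\delta>0$ (Theorem 6.3). Budgets $B\le n^\gamma$ suffice. Unless such satisfiability algorithms exist, the exponent in [9] cannot be improved.
- For integers $p\ge2$ the same holds for relative $\ell_p$ error. This includes the sum of squared relative errors.
- We show that unweighted $\ell_1$ error on polynomially bounded integer data admits a truly subquadratic algorithm (Theorem 7.1). Thus for $p=1$, as for $p=2$, nonuniform weights are essential to the lower bound.

Section 3 gives the ideas and Sections 4–6 give the reduction. The hard instances have signed data of large polynomial magnitude. We prove no lower bound for maximum error or for constant-factor approximation.

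## 2 Definitions and Preliminaries

Let $n$ be a power of 2. The data $x_1,\dots,x_n$ are the leaves of a complete binary tree. Each internal node has a non-normalized Haar coefficient, which is added to the leaves of its left subtree and subtracted from those of its right subtree. One more coefficient, the average, is added to every leaf. The coefficients and the data determine each other. In our hard instances the average is 0.

A *synopsis* keeps a subset of the coefficients. The *incoming value* at a node is the signed sum of the kept coefficients above it. At leaf $j$ this is the estimate $\hat x_j$.

**Problem 1 (Weighted $\ell_p$)** *Given integer data, positive integer weights $w_j$ and a budget $B$, find the minimum of $\sum_j w_j|x_j-\hat x_j|^p$ over synopses with at most $B$ coefficients.*

**Problem 2 (Relative $\ell_p$)** *The same, with $w_j=\max\{|x_j|,1\}^{-p}$.*

We use a word RAM with $O(\log n)$-bit words. Circuits have NOT gates and fan-in-two AND and OR gates.

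**Hypothesis 2.1 (see [1, 13])** *There is no $\delta>0$ for which satisfiability of circuits with $N$ inputs, size $s$ and depth at most $\delta N$ can be decided in time $2^{(1-\delta)N}s^{O(1)}$.*

This follows from the hypothesis that CNF-SAT with $m$ clauses of unbounded width has no $2^{(1-\delta)N}m^{O(1)}$ algorithm [5], which remains open [15]. Indeed, if $m\le2^{\delta N/2}$ the formula is a circuit of depth at most $\delta N$ for large $N$. Otherwise exhaustive search is polynomial in $m$.

**Parameters.** Fix a large constant $D$ and put $K=D^2$. We are given a circuit $\mathcal C$ with $N=2Kh$ inputs and depth at most $h$, where $h$ is large in terms of $D$. Put
$$q=2^h,\qquad Q=6q.$$
Constants in $O(\cdot)$ may depend on $D$ and $p$.

## 3 The general technique

A node at depth $k$ has $2^k$ possible positions and up to $2^k$ incoming values. We split the inputs of $\mathcal C$ into two halves, as in [18]. The position encodes one half and the incoming value encodes the other. Below each position we hang a subtree that evaluates $\mathcal C$. If these subtrees are small, then $n$ is close to $2^{N/2}$. There are three difficulties.

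- **Reading.** A small subtree must extract $N/2$ bits from one number. A formula built from minima and sums of affine functions has only linearly many pieces (cf. [11]), which is far too few.
- **Bias.** Reading has a cost, which depends on the value read and is much larger than the signal from $\mathcal C$. It has to be cancelled.
- **Restriction.** We cannot choose the coefficients and the data independently.

The main idea addresses the first difficulty, and uses the other half of the interface.

*An exact budget acts like $D$ linear constraints. Their $D$ Lagrange multipliers can serve as registers shared by the whole subtree.*

Each register holds $D$ quantities at different scales. To read one, we first subtract the coarser ones, and this needs only digits that lie at least $D$ places earlier. The recursion therefore has depth $D$, and a subtree of size $q^{O(D)}$, with an absolute constant in the exponent, reads $D^2$ digits.

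Digit-by-digit recursion with separated scales is familiar from lower bounds for parametric shortest paths [4, 16, 7]. Those constructions share information through the vertices of a graph. Here it is shared through the budget.

## 4 Step I: Reading digits with a budget

**Definition 4.1** A *budget formula* is a tree of sum gates and min gates whose leaves are *atoms* $\langle\alpha v+\beta;\mathbf a\rangle$. An atom has cost $\alpha v+\beta$ and load $\mathbf a\in\mathbb Z_{\ge0}^D$. A *selection* starts at the root and takes all children of each sum gate and one child of each min gate that it reaches. Its cost and load are the sums over its atoms.

### 4.1 Digits and registers

Let $M\ge8Q$ be an integer, to be fixed in Section 6. Define place values by $s_K=1$ and $s_{j-1}=Ms_j^2$ for $1\le j\le K$. For a digit vector $d\in\{0,\dots,Q\}^K$ put
$$r_j=\sum_{i\ge j}d_is_i,\qquad v=r_1,\qquad \Gamma_j=\tfrac12d_j^2s_j+d_jr_{j+1},$$
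with $r_{K+1}=0$. For $0\le j<K$ we have
$$0\le r_{j+1}\le2Qs_{j+1}\le s_j/4.\tag{1}$$

The following constants will count copies of gadgets. Let $m_{k,j}=0$ for $k\le0$, and $m_{k,j}=[j\le k]+\sum_{i=1}^k m_{i-D,j}$ for $1\le k\le K$. Put
$$A_j=1+(q+K+D)m_{K,j},\qquad T=Q\sum_{j=1}^KA_j,\qquad \theta=\frac1{40QT},\qquad \eta=\frac{\theta^K}{20}.$$
None of these depends on $M$, and $T=O(q^2)$.

For $1\le c\le D$, *register* $c$ is $\lambda_c=\sum_{i\equiv c}\theta^ir_i$, where congruences are modulo $D$. Digit $j$ uses the register $c\equiv j$, and $\mathbf e_j$ denotes the unit vector of that coordinate. This register splits as
$$\lambda_c=P_j+\theta^jr_j+F_j,\qquad P_j=\sum_{i<j,\ i\equiv j}\theta^ir_i,\qquad F_j=\sum_{i>j,\ i\equiv j}\theta^ir_i .$$

An *expression of order $k$* is a function of $d$ written as $\alpha v+\sum_{j=1}^k\tau_j(d_j)$, where $|\tau_j(y)|\le\theta^js_j/20$ for $0\le y\le Q$. For $k\le0$ the sum is empty.

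**Lemma 4.2**

*(a) If $z_1,\dots,z_k$ are constants with $|z_i|\le T$, then $\sum_{i\le k}z_i\theta^ir_i$ is an expression of order $k$.*

*(b) $0\le TF_j\le\theta^js_j/20$.*

*(c) Suppose $|\pi(y)|\le\theta^js_j/10$ for all $y\in\{0,\dots,Q\}$. Then $\theta^j(\frac12y^2s_j-yr_j)+\pi(y)$ is minimized over these $y$ at $y=d_j$, where it equals $-\theta^j\Gamma_j+\pi(d_j)$.*

**Proof:** (a) Substitute $r_i=v-\sum_{j<i}d_js_j$. This gives $\alpha=\sum_iz_i\theta^i$ and $\tau_j(y)=-ys_j\sum_{i>j}z_i\theta^i$. Hence $|\tau_j(y)|\le2QT\theta^{j+1}s_j=\theta^js_j/20$.

(b) By (1), $F_j\le2\theta^{j+1}s_j/4$.

(c) Up to a term independent of $y$, the first summand is $\frac12\theta^js_j(y-r_j/s_j)^2$. By (1), $r_j/s_j\in[d_j,d_j+\frac14]$. So every $y\ne d_j$ loses at least $\frac12(\frac9{16}-\frac1{16})\theta^js_j=\theta^js_j/4$, and $\pi$ recovers at most $\theta^js_j/5$. The value follows from $r_j=d_js_j+r_{j+1}$. ∎

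### 4.2 Evaluating an expression

For an expression $f=\alpha v+\sum_{j\le k}\tau_j(d_j)$ define, recursively,
$$\mathrm{Eval}_k[f]=\langle\alpha v;\mathbf 0\rangle+\sum_{j=1}^k\mathrm{Read}_j[\tau_j],$$
$$\mathrm{Read}_j[\tau]=\min_{0\le y\le Q}\Big(\big\langle\tfrac12\theta^js_jy^2+\tau(y);\ y\mathbf e_j\big\rangle+\mathrm{Eval}_{j-D}[yP_j]\Big).$$
By Lemma 4.2(a), $yP_j$ is an expression of order $j-D$. These formulas depend on $\alpha$ and the functions $\tau_j$, but not on $d$. Every selection of $\mathrm{Eval}_k$ contains exactly $m_{k,j}$ gates $\mathrm{Read}_j$.

Now fix $d$, and with it $v$ and $\lambda$. The *price* of a selection is its cost minus $\lambda\cdot\text{load}$. Let $\mathrm{val}$ denote the least price of a selection. Since there is no constraint on the load, $\mathrm{val}$ can be computed gate by gate. Put
$$W_k=\sum_jm_{k,j}(\theta^j\Gamma_j+d_jF_j).$$

**Lemma 4.3** *We have $\mathrm{val}(\mathrm{Eval}_k[f])=f(d)-W_k$. It is attained by taking $y=d_j$ at every gate $\mathrm{Read}_j$.*

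**Proof:** We use induction on $k$, the case $k\le0$ being immediate. For $j\le k$, branch $y$ of $\mathrm{Read}_j[\tau_j]$ has value
$$\tfrac12\theta^js_jy^2+\tau_j(y)-y(P_j+\theta^jr_j+F_j)+yP_j-W_{j-D}.$$
The terms in $P_j$ cancel. By Lemma 4.2(b) we may apply Lemma 4.2(c) with $\pi(y)=\tau_j(y)-yF_j$. The minimum is at $y=d_j$ and equals $\tau_j(d_j)-\theta^j\Gamma_j-d_jF_j-W_{j-D}$. Sum over $j$ and use the recurrence for $m_{k,j}$. ∎

### 4.3 Evaluating the circuit

Let $u\in\{0,1\}^{Kh}$ assign the first half of the inputs. Assign the second half by the bits of $d_1\bmod q,\dots,d_K\bmod q$, and write $\mathcal C(u,d)$ for the output.

Push negations to the inputs. Unfold $\mathcal C$ into a complete binary formula with $h$ AND levels alternating with $h$ OR levels, duplicating subformulas where needed. Replace AND by sum, OR by min, and each literal by
$$\mathrm{Eval}_K\big[\eta\cdot[\text{the literal is false}]\big].$$
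The argument is an expression, since a literal depends on at most one digit and $\eta\le\theta^js_j/20$. Call the result $\mathrm{Test}_u$.

Both children of any min gate of the unfolded formula contribute the same number of copies of $W_K$, and a selection reaches $q$ literals. Hence
$$\mathrm{val}(\mathrm{Test}_u)=\eta\,\nu(u,d)-qW_K,\tag{2}$$
where $\nu(u,d)$ is a nonnegative integer that is zero exactly when $\mathcal C(u,d)=1$.

We need two more gadgets. The first cancels the terms $d_jF_j$, and the second absorbs unused load:
$$\mathrm{Fix}_j=\min_{0\le y\le Q}\Big(\big\langle\tfrac12\theta^js_jy^2;\ y\mathbf e_j\big\rangle+\mathrm{Eval}_K[yP_j+yA_jF_j]\Big),$$
$$\mathrm{Fill}_c=\min_{0\le t\le T}\Big(\langle0;\ t\mathbf e_c\rangle+\mathrm{Eval}_K[(t-T)\lambda_c]\Big).$$
Both arguments of $\mathrm{Eval}_K$ are expressions by Lemma 4.2(a). Define
$$\Phi_u=\mathrm{Test}_u+\sum_{j=1}^K\mathrm{Fix}_j+\sum_{c=1}^D\mathrm{Fill}_c .$$

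**Lemma 4.4** *Every selection of $\Phi_u$ has load in $\{0,\dots,2T\}^D$. For every $d$, the least cost at $v=\sum_jd_js_j$ of a selection with load $(T,\dots,T)$ is*
$$\eta\,\nu(u,d)-\sum_jA_j\theta^j\Gamma_j .$$

**Proof:** A selection contains $q+K+D$ copies of $\mathrm{Eval}_K$. It therefore contains $A_j-1$ gates $\mathrm{Read}_j$, as well as $\mathrm{Fix}_j$. Together these contribute at most $Q\sum_jA_j=T$ to each coordinate. The Fill gates contribute at most $T$ more.

Branch $y$ of $\mathrm{Fix}_j$ has value $\theta^j(\frac12y^2s_j-yr_j)+y(A_j-1)F_j-W_K$. By Lemma 4.2(b,c) the best branch is $y=d_j$, so
$$\mathrm{val}(\mathrm{Fix}_j)=-\theta^j\Gamma_j+(A_j-1)d_jF_j-W_K .$$
*Every* branch of $\mathrm{Fill}_c$ has value $-T\lambda_c-W_K$. Add these values to (2), and note that
$$(q+K+D)W_K=\sum_j(A_j-1)(\theta^j\Gamma_j+d_jF_j).$$
We obtain
$$\mathrm{val}(\Phi_u)=\eta\,\nu(u,d)-\sum_jA_j\theta^j\Gamma_j-T\sum_c\lambda_c .$$

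A selection with load $(T,\dots,T)$ costs its price plus $T\sum_c\lambda_c$, which gives the lower bound. For equality, take optimal branches in $\mathrm{Test}_u$, take $y=d_j$ at all gates $\mathrm{Read}_j$ and $\mathrm{Fix}_j$, and take $t=T-\sum_{j\equiv c}A_jd_j$ at $\mathrm{Fill}_c$. This selection has least price and the required load. ∎

**Size.** Replace each gate by a balanced tree of binary gates. The recursion in $\mathrm{Eval}_K$ has $K/D=D$ rounds, each of depth $h+O(1)$. The gates above it add depth $2h+O(1)$. So $\Phi_u$ has depth at most $(D+2)h+O(1)$. In every atom $|\alpha|\le1$, $|\beta|\le Q^2s_1$, and $\alpha$ is an integer multiple of $\theta^K$.

## 5 Step II: Freeing the data from the coefficients

We describe the hard instance in a more convenient model, and show here that Wavelets can simulate it.

**Definition 5.1** A *layout* is a rooted tree in which each internal node has a coefficient and one or two children. An only child counts as a left child, and incoming values are defined as before. Each leaf is a *terminal* whose cost depends on its incoming value $V$:

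- An *affine* terminal costs $aV+b$.
- A *hinge*, with $a\ne0$, may itself be kept. It costs $a(V-t)$ if kept and 0 otherwise.
- A *convex* terminal, with $a>0$, costs $aV^2$ if $p\ge2$, and $a|V-t|$ if $p=1$.

A *solution* keeps at most $B$ internal nodes and hinges in total. Its cost is the sum over all terminals.

### 5.1 Simulating a layout

**Lemma 5.2** *Consider a layout of depth $H$ with budget $B\ge1$, and let $Z\ge2^HB$. Suppose its parameters are rationals of $O(\log Z)$ bits and absolute value at most $Z$, and every nonzero $a$ has $|a|\ge1/Z$.*

*In time $n\log^{O(1)}Z$ we can construct an instance of Problem 1 with budget $B$, length $n=\Theta(2^HB)$ and integers bounded by $Z^{O(1)}$, whose optimum determines the optimum of the layout to within $1/Z$. If $p\ge2$, the same holds for Problem 2.*

**Proof:** *Terminals.* For now, allow each leaf an arbitrary target $x$ and weight $w$, at cost $w|x-V|^p$. A *probe* with parameter $z$ has target $1/z$ and weight $|z|^p$. Its cost is the relative error $|1-zV|^p$.

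Let $G$ be a sufficiently large power of $Z$, and write $\approx$ for equality up to $Z^{O(1)}/G^2$, where the exponent does not depend on $G$. We make these replacements.

- An affine terminal with $a\ne0$ becomes a probe with $z=-a/(pG)$. Its cost is $\approx1+aV/G$.
- For a hinge put $z=a/(2pG)$. Use a node with coefficient $2/z-2t$ whose left child is a probe with parameter $z$. If the node is not kept, the probe costs $\approx1-aV/(2G)$. If it is kept, the probe costs $|1+z(V-2t)|^p\approx1+a(V-2t)/(2G)$. Beside the node, under a zero coefficient, put the probe for the affine terminal $aV/2$. The two totals are $\approx2$ and $\approx2+a(V-t)/G$.
- For $p\ge2$, a convex terminal becomes two probes under a zero coefficient, with $z=\pm\sqrt{a/(p(p-1)G)}$. Odd powers cancel, and the total is $\approx2+aV^2/G$. For $p=1$ it becomes one leaf with target $t$ and weight $a/G$.

A *dummy* is a probe with $z=G^{-3}$. All incoming values are at most $GZ^{O(1)}$ in absolute value, so a dummy costs $\approx1$. Use dummies for constant terminals. Use dummies and zero coefficients to make the tree complete, of depth $H+2$.

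For every kept set, the total is now a known constant plus $1/G$ times the layout cost, up to $Z^{O(1)}/G^2$. If $p\ge2$, every leaf is a probe.

Next round all targets and coefficients to multiples of $1/G'$, recomputing the weights of probes. Probe targets have absolute value at least 1, so the total has polynomially bounded derivatives in these numbers. A large enough $G'=Z^{O(1)}$ therefore changes it by at most $G^{-2}$. Scale targets and coefficients by $G'$ and weights by $G'^{-p}$. The targets and coefficients are now integers, and probes remain probes.

*Locks.* It remains to make the targets agree with the coefficients. Consider a leaf with target $x$ and weight $w$, and let $X$ be the signed sum of *all* coefficients above it. Let $L$ be the power of 2 with $B<L\le2B$, and let $J$ be a large integer.

Replace the leaf by a subtree with $4L$ leaves, which we call a *lock*. Its root has coefficient $J+x-X$. The $L$ lowest internal nodes of its left half have coefficient $-J$. Its other coefficients are 0.

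Define the data by the inverse transform of the whole tree. The left leaves of those $L$ nodes have data value exactly $x$. Call them *copies* and give them weight $w$. The other $3L$ leaves have values $x+2J$ or $2X-x-J$. Give them their relative-error weights.

Suppose a synopsis keeps a nonzero coefficient of a lock. Since $L>B$, some copy has exactly one of its two large coefficients kept. For large $J$ the error at that copy is at least $w(J/2)^p$. The error of the empty synopsis is $Z^{O(1)}$ and does not depend on $J$. So for a large enough $J=Z^{O(1)}$, no optimal synopsis keeps such a coefficient.

For every other synopsis, the copies contribute $L$ times the previous total. Each remaining leaf contributes $1\pm Z^{O(1)}/J$. Taking $G$ and then $J$ large gives the stated accuracy.

If $p\ge2$, all data are nonzero integers and all weights are those of Problem 2. For Problem 1, multiply the weights by a sufficiently large $Z^{O(1)}$ and round up. ∎

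### 5.2 Tables

A layout can look up the leading digit of its incoming value.

**Lemma 5.3** *Let $S$ and $U$ be positive integers, and let $|a_i|\le U$ and $|b_i|\le US$ for all integers $|i|\le Q$. There is a layout, called a* table*, with zero coefficients, $O(Q)$ terminals and at most $2Q$ hinges, with the following property.*

*If $V=iS+\rho$ with $|i|\le Q$ and $|\rho|\le S/4$, its least cost over all choices of hinges lies between $a_i\rho+b_i$ and $a_i\rho+b_i+8U\rho^2/S$. If $i=0$, this least cost is attained by keeping nothing.*

**Proof:** Let $g_i(V)=2iV-i^2S$. For $p\ge2$ put $g(V)=V^2/S$. For $p=1$ put $g=\max_{|i|\le Q}g_i$, which is a constant plus $\sum_{i=-Q}^{Q-1}|V-(i+\frac12)S|$. In both cases $8Ug$ is a sum of terminals, and $0\le g(V)-g_i(V)\le\rho^2/S$.

Put $f_i(V)=a_i(V-iS)+b_i-8Ug_i(V)$. At $V=iS+\rho$, for $k\ne0$,
$$f_{i+k}(V)-f_i(V)\ \ge\ 8U(k^2S-2k\rho)-(|k|+\tfrac52)US\ \ge\ (4k^2-|k|-\tfrac52)US\ >\ 0 .$$
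Hence $8Ug+\min_if_i$ has the required values.

The function $\min_if_i$ is concave, has at most $2Q$ breakpoints, and equals $f_0$ on $[-S/4,S/4]$. So it is $f_0$ plus at most $2Q$ terms $\min\{0,a(V-t)\}$, each vanishing on that interval. Each such term is the least cost of a hinge. ∎

We call $i$ the *index* and $a_i\rho+b_i$ the *entry*. Entries that we do not specify are zero.

## 6 Step III: The reduction

### 6.1 The top of the layout

A *block of type $j$* is a complete binary tree with $h$ levels of internal nodes. The coefficients on these levels are $s_j,2s_j,\dots,2^{h-1}s_j$. Each of its $q$ ends is a *marker*, a node with coefficient $4qs_j$ and one child. That child is an *exit* and has coefficient 0.

One child of an exit is a table, called its *toll*. For $j>1$ the other child is a block of type $j-1$. The layout starts with a block of type $K$, so the exits of type 1 correspond to the strings $u\in\{0,1\}^{Kh}$.

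Fix a solution and a path from the root. Write the contribution of the block of type $j$ along this path as $(d_j-q)s_j$. Then $0<d_j<2q$ if the marker is not kept, and $4q<d_j<6q$ if it is.

On a fixed path, the $q$ subsets of the $h$ levels give every residue of $d_j$ modulo $q$. To see this, compare two subsets at the smallest power of 2 where they differ.

At an exit of type $j$ the incoming value is $(d_j-q)s_j+\rho$, where $\rho=r_{j+1}-q\sum_{i>j}s_i$. We have $|\rho|\le2Qs_{j+1}\le s_j/4$ for $j<K$, and $\rho=0$ for $j=K$. For fixed $d_j$, the quantity $\Gamma_j$ is affine in $\rho$.

The toll has $S=s_j$. Its entry at index $d_j-q$ is $A_j\theta^j(\Gamma_j-4q^2s_j)$ when $4q<d_j<6q$. If the marker is kept, then $\Gamma_j\ge8q^2s_j$. If not, then $\Gamma_j\le(2q^2+q/2)s_j$. So in every solution the entry of the toll equals
$$A_j\theta^j\max\{0,\ \Gamma_j-4q^2s_j\}.\tag{3}$$
On a path whose markers are kept, the tolls will cancel the bias in Lemma 4.4.

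### 6.2 The bottom of the layout

We first turn loads into single numbers. Let $R=(2T+1)^D$, and give an atom with load $\mathbf a$ the *size* $\omega=\sum_c\mathbf a_c(2T+1)^{c-1}$.

Let $\Psi_u$ be a min gate with two children. The left child, "on", is the sum of $\Phi_u$ and an atom of cost 0 and size $R$. The right child, "off", is an atom of cost 0 and size 0. Put $\omega^*=R+(R-1)/2$. By Lemma 4.4 there are no carries when the loads of a selection are added, so:

> (∗) If selections of all the $\Psi_u$ have total size at most $\omega^*$, then at most one is on. If the total is exactly $\omega^*$, then exactly one is on, and its load is $(T,\dots,T)$.

Choose an integer $\Delta=O(q^{D+3})$ larger than $K(h+1)+(2Q+1)(Kq+|\Psi_u|)$, where $|\Psi_u|$ is the number of nodes. Set
$$B=(\omega^*+1)\Delta-1=O(q^{3D+3}).$$
The number $Y=|\Psi_u|(Q^2+2Q)s_1$ bounds the absolute cost of every selection at every digit vector. Put $\Lambda=Y+1$.

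Hang $\Psi_u$ below exit $u$. Give its sum gates coefficient 0 and its min gates coefficient $s_0$. Keeping a min gate means choosing its left child, and not keeping it means choosing its right child. Thus every solution defines a selection of every $\Psi_u$.

The incoming value at an atom is $\sigma s_0+\rho$, where $\rho=v-q\sum_{i\ge1}s_i$ and $v$ is given by the digits on the path to $u$. Here $|\rho|\le2Qs_1\le s_0/4$. The integer $\sigma$ is bounded in absolute value by the depth of $\Psi_u$, and hence by $Q$.

Let $\sigma^*$ be the number of min gates that have this atom in their left subtree. Then $\sigma\le\sigma^*$, with equality exactly when the atom is selected.

The off atom becomes a terminal of cost zero. Every other atom has $\sigma^*\ge1$. If it has cost $\alpha v+\beta$ and size $\omega$, we replace it by a balanced tree with zero coefficients that carries:

- $\omega\Delta$ hinges, called *meters*, each costing $(\sigma^*-\frac12)s_0-V$ if kept;
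- a table with $S=s_0$ whose entry at index $\sigma^*$ is $\alpha v+\beta-\Lambda\omega+\omega\Delta(s_0/2+\rho)$, which is affine in $\rho$.

At an unselected atom the entry is 0 and keeping a meter has positive cost. At a selected atom with $k$ meters not kept, the entry and the meters add up to
$$\alpha v+\beta-\Lambda\omega+k(s_0/2+\rho),\qquad\text{where } s_0/2+\rho\ge s_0/4.\tag{4}$$

**Choosing $M$.** All tables satisfy Lemma 5.3 with one integer $U=q^{O(1)}$ that does not depend on $M$. Their number is also $q^{O(1)}$ and independent of $M$. Since $s_j=Ms_{j+1}^2$, the least cost of a table exceeds its entry by at most $32UQ^2/M$. Moreover $s_0\ge Ms_1$, while $\Lambda\le q^{O(1)}s_1$ with a factor independent of $M$. So we can fix $M=q^{O(1)}$ such that

1. the excesses of all tables add up to at most $\eta/4$, and
2. $s_0/4>q^K(Y+2\Lambda R)$.

### 6.3 Correctness

Put
$$E^*=-\Lambda\omega^*-4q^2\sum_jA_j\theta^js_j .$$

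**Lemma 6.1** *If $\mathcal C$ is satisfiable, some solution costs at most $E^*+\eta/4$.*

**Proof:** Let $u$ be the first half of a satisfying assignment. On the path to exit $u$, keep all $K$ markers, and keep block coefficients so that the residues $d_j\bmod q$ spell the second half. Then $\nu(u,d)=0$.

Turn $\Psi_u$ on with the optimal selection of Lemma 4.4. Keep the min gates at which this selection goes left, and the $\omega^*\Delta$ meters of its atoms. In every table with nonzero index, keep an optimal set of hinges. Keep nothing else.

A table can have nonzero index only if it lies in $\Psi_u$ or is one of the $Kq$ tolls of the blocks on the path. So fewer than $\Delta$ items other than meters are kept, and the budget is respected. By Lemma 5.3 every table attains its least cost.

By (4) and Lemma 4.4, the entries and meters of $\Psi_u$ contribute $-\Lambda\omega^*-\sum_jA_j\theta^j\Gamma_j$. The tolls at the exits on the path contribute $\sum_jA_j\theta^j(\Gamma_j-4q^2s_j)$. All other entries are zero. The total is $E^*$ plus the excesses. ∎

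**Lemma 6.2** *If $\mathcal C$ is unsatisfiable, every solution costs at least $E^*+\eta$.*

**Proof:** Every table costs at least its entry. Tolls and unselected atoms therefore have nonnegative cost.

Suppose a selected atom has a meter that is not kept. Each of the $q^K$ selections has size below $2R$. By (4) and the choice of $M$, the cost is at least $s_0/4-q^K(Y+2\Lambda R)>0>E^*+\eta$.

Otherwise the total size $\omega$ of the selections satisfies $\omega\Delta\le B$, so $\omega\le\omega^*$. If $\omega<\omega^*$, then by (∗) the cost is at least
$$-\Lambda(\omega^*-1)-Y=-\Lambda\omega^*+1\ge E^*+\eta .$$

If $\omega=\omega^*$, exactly one $\Psi_u$ is on, with load $(T,\dots,T)$. Let $d$ be the digits on its path. Since $\nu(u,d)\ge1$, Lemma 4.4 and (3) bound the cost from below by
$$-\Lambda\omega^*+\eta-\sum_jA_j\theta^j\Gamma_j+\sum_jA_j\theta^j(\Gamma_j-4q^2s_j)=E^*+\eta .\qquad∎$$

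We can now prove the main theorem.

**Theorem 6.3** *Fix an integer $p\ge1$ and constants $0<\epsilon<1$ and $\gamma>0$. There are constants $\delta,\kappa>0$ with the following property. Suppose Problem 1 can be solved in time $O(n^{2-\epsilon})$ whenever $B\le n^\gamma$ and all input integers have absolute value at most $n^\kappa$. Then satisfiability of circuits with $N$ inputs and depth at most $\delta N$ can be decided in time $O(2^{(1-\epsilon/4)N})$, and Hypothesis 2.1 is false. For $p\ge2$ the same holds for Problem 2.*

**Proof:** Choose $D$ with $(7D+8)/D^2\le\min\{\epsilon/4,\gamma\}$, and put $\delta=1/(2K)$. After adding fewer than $2K$ unused inputs, we have $N=2Kh$ and depth at most $h$. Build the layout above.

The blocks have total depth $K(h+2)$. The formulas add at most $(D+2)h+O(1)$, and the replaced atoms add at most $(3D+3)h+O(1)$. So
$$Kh\le H\le(K+4D+5)h+O(1).$$

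All parameters are rationals of $O(\log q)$ bits and absolute value $q^{O(1)}$. The slopes of affine terminals and hinges are integer multiples of $\theta^K$, and convex terminals have $a\ge1/s_0$. Hence Lemma 5.2 applies with some $Z=q^{O(1)}$ satisfying $Z\ge4/\eta$. It gives an instance with
$$q^K\le n=O(q^{K+7D+8}).$$
Its integers are bounded by $n^\kappa$ for a constant $\kappa$. Its budget $B=O(q^{3D+3})$ is at most $n^\gamma$ for large $h$.

The optimum of this instance gives the optimum of the layout to within $\eta/4$. By Lemmas 6.1 and 6.2, this decides whether $\mathcal C$ is satisfiable.

The construction takes time $n\log^{O(1)}n$. Since $2^N=q^{2K}$, the total time is
$$O(n^{2-\epsilon})=O\big(2^{N(1-\epsilon/2)(1+\epsilon/4)}\big)=O\big(2^{(1-\epsilon/4)N}\big).\qquad∎$$

**The dual Problem:** The reduction only asks whether $B$ coefficients can meet a given error bound. The lower bound therefore also applies, for these error measures, to the two related tasks of [9]: finding the smallest synopsis that meets an error bound, and computing the optimum error for all budgets. The reduction is deterministic, so a randomized algorithm for any of these tasks gives a randomized satisfiability algorithm.

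## 7 Uniform weights

For $p=2$ and uniform weights the problem is easy by Parseval's identity. For $p=1$, uniform weights leave a small subtree too few slopes to read many digits, and the recursion of [9] can be accelerated.

We use the following result of [2]. For some constant $0<c_0<1$, the $(\min,+)$-convolution of two sequences of $t$ integers bounded by $t^{O(1)}$ can be computed in time $O(t^{2-c_0})$.

**Theorem 7.1** *There is a constant $\epsilon_0>0$ such that, for integer data bounded by $n^{O(1)}$, the optimum unweighted $\ell_1$ error for all budgets can be computed in time $O(n^{2-\epsilon_0})$.*

**Proof:** Multiply the data by $n$, so that all coefficients are integers. Let $E_i(v,b)$ be the least error in the subtree of node $i$, with incoming value $v$ and at most $b$ coefficients.

Consider a subtree with $m$ leaves. Each leaf has $m$ subsets of ancestors inside the subtree. So there are at most $m^2$ values of $v$ at which the residual of some leaf, under some synopsis, changes sign. On each of the resulting intervals, the error of every synopsis is affine in $v$, with an integer slope in $[-m,m]$.

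For each interval, a bottom-up DP finds the least intercept for every node, subset of its ancestors in the subtree, budget and slope. Taking lower envelopes gives all the functions $E_i(\cdot,b)$ for the root $i$ of the subtree, each with $O(m^3)$ pieces. This takes time $O(m^{c_1})$ for a constant $c_1\ge1$.

Choose a power of two $m=\Theta(n^{1/(2c_1)})$, and preprocess all subtrees with $m$ leaves in total time $O(n^{3/2})$. Now run the recursion of [9]. A call $(i,v)$ returns the array $E_i(v,\cdot)$. It calls each child twice, once with the coefficient of $i$ kept and once without, and performs two convolutions. We stop at subtrees with $m$ leaves and answer those calls by binary search in time $O(m\log m)$.

There are $O((n/t)^2)$ calls to subtrees with $t$ leaves. The last level therefore costs $O(n^2\log m/m)$. A level with $t>m$ costs $O(n^2t^{-c_0})$, since its entries are integers bounded by $n^{O(1)}=t^{O(1)}$. The total is $O(n^{3/2}+n^2m^{-c_0})$. ∎

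## 8 Summary

Under Hypothesis 2.1, the linear-space algorithm of [9] has the best possible exponent for exact weighted $\ell_p$ synopses, for every integer $p\ge1$, and for relative $\ell_p$ synopses, for every integer $p\ge2$. Neither more space nor a budget as small as $n^\gamma$ helps. Unweighted $\ell_1$ error can be minimized polynomially faster. We leave open the exponent for unweighted $\ell_p$ error with $p\ge3$, and for relative $\ell_1$ error.

## References

[1] A. Abboud, T. D. Hansen, V. Vassilevska Williams, and R. Williams. Simulating branching programs with edit distance and friends, or: a polylog shaved is a lower bound made. *Proc. of STOC*, 2016.

[2] J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

[3] A. Backurs, P. Indyk, and L. Schmidt. Better approximations for tree sparsity in nearly-linear time. *Proc. of SODA*, 2017.

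[4] P. Carstensen. *The complexity of some problems in parametric linear and combinatorial programming*. PhD thesis, University of Michigan, 1983.

[5] M. Cygan, H. Dell, D. Lokshtanov, D. Marx, J. Nederlof, Y. Okamoto, R. Paturi, S. Saurabh, and M. Wahlström. On problems as hard as CNF-SAT. *ACM Trans. Algorithms*, 2016.

[6] M. Cygan, M. Mucha, K. Węgrzycki, and M. Włodarczyk. On problems equivalent to (min,+)-convolution. *ACM Trans. Algorithms*, 2019.

[7] K. Gajjar and J. Radhakrishnan. Parametric shortest paths in planar graphs. *Proc. of FOCS*, 2019.

[8] M. Garofalakis and A. Kumar. Deterministic wavelet thresholding for maximum-error metrics. *Proc. of PODS*, 2004.

[9] S. Guha. Space efficiency in synopsis construction algorithms. *VLDB Conference*, 2005.

[10] S. Guha and B. Harb. Approximation algorithms for wavelet transform coding of data streams. *IEEE Trans. Information Theory*, 2008.

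[11] P. Hrubeš and A. Yehudayoff. Shadows of Newton polytopes. *Proc. of CCC*, 2021.

[12] P. Karras, D. Sacharidis, and N. Mamoulis. Exploiting duality in summarization with deterministic guarantees. *Proc. of SIGKDD*, 2007.

[13] M. Lampis. Circuits and backdoors: five shades of the SETH. arXiv preprint, 2024.

[14] Y. Matias and D. Urieli. Optimal workload-based weighted wavelet synopses. *Proc. of ICDT*, 2005.

[15] MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, and J. Lynch. ETH is dead, long live SH. arXiv:2611.02650, 2026.

[16] K. Mulmuley and P. Shah. A lower bound for the shortest path problem. *J. Comput. Syst. Sci.*, 2001.

[17] S. Muthukrishnan. Subquadratic algorithms for workload-aware Haar wavelet synopses. *Proc. of FSTTCS*, 2005.

[18] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, 2005.
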